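# A CUTTING PLANE THAT BREAKS THE FACTOR TWO FOR TWO-DUTY PERIOD SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-duty period set covering problem, in which the costs are arbitrary positive numbers, the right-hand sides equal one, and each column has at most two blocks of consecutive ones. Paying for the two blocks separately gives a 2-approximation, and the linear relaxation has integrality gap exactly 2. We prove that one valid inequality, computed in polynomial time from a dual solution and an upper bound, lowers the gap to at most 2 − ε, where ε > 0 is a very small absolute constant. A randomized algorithm finds a cover within this factor in expected polynomial time. The same guarantee holds, without any cut, for the generalized problem with a constant right-hand side b ≥ 2 and variable upper bounds of at least b. Arbitrary right-hand sides are not covered.

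**Key Words:** cutting planes, set covering, two-duty period scheduling, integrality gap, approximation algorithms

## 1. Introduction

The subject of this paper is the set covering problem

$$
\begin{array}{llll}
\text{(SCP)} & \min & \sum_{j\in N} c_j x_j & \\
& \text{s. to} & \sum_{j\in N_i} x_j \ge 1 & (i\in M) \qquad (1)\\
& & x_j\in\{0,1\} & (j\in N) \qquad (2)
\end{array}
$$

where M = {1,…,m}, the costs are positive rationals and $N_i\neq\emptyset$ is the set of columns covering row i. A vector satisfying (1) and (2) is a *cover*. A nonnegative vector satisfying (1) is a *fractional cover*.

We assume the *two-duty* structure: column j covers two disjoint intervals of rows, its *pieces* $I_j$ and $I'_j$. The second piece may be empty. Otherwise it lies to the right of the first, and the rows between them form the possibly empty *break* $G_j$. Allowing integer right-hand sides $b_i$ and integer variables $0\le x_j\le h_j$ gives the generalized set covering problem (GSCP).

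In crew scheduling, the rows are time periods and a column is a working day with a meal break [Shepardson & Marsten (1980); Paixão & Pato (1989)]. Pato & Paixão (1989), motivated by such applications, extended to the GSCP the cuts from conditional bounds of Balas (1980). These cuts turn a dual solution and an upper bound into a covering inequality. Their procedure produced no cut on any of their 34 scheduling instances. This leaves the question of whether a cut built from such data can provably improve the linear bound for scheduling matrices.

The benchmark is the factor 2. Hochbaum & Levin (2006) gave an r-approximation for columns with r blocks of ones. Chekuri & Inamdar (2019) obtained the ratio O(log r), which matters for large r. Hardness results for this family, including APX-hardness, are in van Bevern et al. (2015). Bollobás, Janson & Riordan (2011) obtained the factor 3/2 for the special problem of covering the real line by translates of one fixed pair of intervals. We know of no earlier guarantee below 2 for arbitrary two-duty instances.

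A similar factor 2 was recently broken for the linear relaxation of weighted tree augmentation [arXiv:2612.37529 (2026)]. There, the two halves of a column start at a common vertex, at which they are rounded together. Here they can be anywhere on the line, and the linear relaxation alone cannot give less than 2.

We show that one additional inequality brings the integrality gap below 2, and we obtain a (2 − ε)-approximation (Theorem 3). The inequality uses the same ingredients as a cut from conditional bounds. Unlike those cuts, it holds for every cover and its coefficients are not 0-1.

Section 2 derives the inequality, which controls the columns with a short break. Section 3 gives a hierarchical form to fractional covers without such columns, and section 4 rounds them. Section 5 contains an example that limits the possible improvement, and section 6 some remarks.

We first fix the notation. In the *split problem*, each piece of column j becomes a separate column of cost $c_j$. Its matrix is an interval matrix, hence totally unimodular. So its optimal value $z_s$ can be computed in polynomial time, together with a dual solution u ≥ 0 such that

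$$u(M)=z_s,\qquad u(I_j)\le c_j,\qquad u(I'_j)\le c_j\qquad (j\in N), \tag{3}$$

where $u(S)=\sum_{i\in S}u_i$. A solution of the split problem gives a cover of no larger cost. Also, $z_s\le 2\sum_j c_jx_j$ for every fractional cover x, which is the factor 2 mentioned above.

A *barrier* is a pair of consecutive rows that lie in no common piece. Given R ≥ 0, column j is *near* if it has two nonempty pieces with no barrier between them and $u(G_j)\le Rc_j$. Let $N_0$ be the set of near columns.

For an example, take m columns of cost 1, with column j covering every row except row j. The optimum is 2, while $x_j=1/(m-1)$ is a fractional cover. So the integrality gap tends to 2. We may take $u_1=u_m=1$ and all other $u_i=0$, which makes columns 2,…,m−1 near. For R = 0, the inequality of the next section is

$$14x_1+13(x_2+\dots+x_{m-1})+14x_m\ \ge\ 14,$$

and it cuts off the fractional cover as soon as m > 16.

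## 2. Valid Inequality

For a near column j, let $H_j=I_j\cup G_j\cup I'_j$. The *bridged problem* is the split problem with all these intervals added. The cost of $H_j$ is $c_j$ plus the least cost of covering $G_j$ by pieces. This is again an interval covering problem. Its optimal value $z_u$ is at most $z_s$, and its solution gives a cover of cost at most $z_u$.

The next result shows that a cover which spends much on near columns must cost noticeably more than $z_u/2$.

**Theorem 1.** Every cover x of a two-duty SCP satisfies

$$2\sum_{j\in N}c_jx_j-\frac{1}{3R+7}\sum_{j\in N_0}c_jx_j\ \ge\ z_u. \tag{4}$$

**Proof.** Let J be the set of chosen columns, c(J) its cost, and $\Delta=2c(J)-z_u$. Among the pieces of J, take an inclusion-minimal family P that covers M. Each row lies in at most two members of P.

For j ∈ J, let $r_j$ be $2c_j$ minus the sum of u(I) over the pieces I of j that belong to P. By (3),

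$$r_j\ge0,\qquad \sum_{j\in J}r_j\le 2c(J)-z_s\le\Delta .$$

Let $J_1$ consist of the near columns of J with both pieces in P. Every other near column of J has $c_j\le r_j$.

Build $J_2\subseteq J_1$ as follows. Select a most expensive remaining column j, remove every remaining k (including j) such that $H_k$ meets $H_j$, and repeat. A column k removed by j has $u(H_k)\le(R+2)c_j$. The union of these intervals $H_k$ is covered by three of them. Hence the sum of $2c_k-r_k$ over the columns removed by j is at most $6(R+2)c_j$. Adding up,

$$c(J\cap N_0)\le 3(R+2)\,c(J_2)+\Delta .$$

It remains to show that $c(J_2)\le\Delta$. Let $j\in J_2$. A member of P that meets $G_j$ lies inside $H_j$, since otherwise it would contain $I_j$ or $I'_j$, against minimality. Replace these members, together with $I_j$ and $I'_j$, by $H_j$. This saves at least $c_j$. The intervals $H_j$ ($j\in J_2$) are disjoint, so all the replacements can be made together. Therefore $z_u\le 2c(J)-c(J_2)$. ◊

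## 3. Aligned Solutions

From here until Theorem 2, the instance has no near column, x is a fractional cover, and $X=\sum_jc_jx_j$.

We shall divide columns into parts. A *part* p of column j has a weight $x_p>0$, the cost $c_p=c_j$, and two possibly empty pieces $I_p\subseteq I_j$ and $I'_p\subseteq I'_j$. A piece has the weight and cost of its part. To buy a part is to choose its column. The *value* of a set of parts, or of pieces, is the sum of weight times cost. The *load* of a row is the total weight of the pieces containing it.

**Lemma 1.** Given weighted intervals of a finite ordered set and a number ν ≥ 0, one can divide and shorten the intervals so that the load of each point becomes the minimum of ν and its former load. At most one division per point is needed.

**Proof.** Sweep from left to right, with all weight initially inactive. At each point, activate inactive weight of intervals containing it, until the active load is ν or no such weight remains. An activated copy starts at that point and keeps its right end. Copies that are never activated become empty. ◊

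A *hierarchy* on M′ ⊆ M is a sequence of partitions of M′, of levels 0,…,K+1, into *cells* of consecutive rows of M′. Each partition refines the next, and the last has one cell, the *root*. Cells of different levels are regarded as distinct, so the cells form a tree. Given numbers $\ell_k=\ell_0Q^k$, a part and its pieces have *level* k if $\ell_{k-1}\le c_p<\ell_k$.

The next lemma uses randomly shifted grids, an idea found in Hochbaum & Maass (1985) and Arora (1998). Our distances depend on both the primal and the dual solution.

**Lemma 2.** Let $0<\delta\le10^{-6}$. Let σ be the largest power of two not exceeding $\delta^3/2000$, and put $q=(2/\sigma)\log_2(1/\sigma)$ and $Q=2^q$. Suppose that R ≥ Q and $z_s\ge(2-\sigma)X$.

Then one can find, in expected polynomial time, a set D ⊆ M with a cover of D by pieces of total cost at most δX, a power of two $\ell_0$, a hierarchy on M′ = M − D, and parts of levels 1,…,K with pieces in M′, such that:

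(a) the parts of column j have total weight $(1+\delta)x_j$, and every row of M′ has load exactly 1;

(b) a nonempty piece of level k is a union of consecutive children of one cell of level k, called *its cell*, and two nonempty pieces of the same part have different cells;

(c) the cell of a piece of level k has at most Q children and lies in an interval S of M with $u(S)\le\ell_k$.

**Proof.** By Lemma 1, we may assume that every load is 1. Then

$$\sum_I x_I\,(c_I-u(I))\le 2X-z_s\le\sigma X, \tag{5}$$

where the sum is over the pieces and every term is nonnegative.

*The cells.* Let $w_i$ be the value of the pieces containing exactly one of the rows i and i+1. Define coordinates by

$$y_1=0,\qquad y_{i+1}=y_i+u_i+u_{i+1}+w_i .$$

Then $y_m\le 2z_s+4X\le 8X$.

Choose $\ell_0$ uniformly among the q largest powers of two not exceeding the least cost. Let K be the least integer such that $\ell_K$ exceeds all costs. Choose τ uniformly among the multiples of $\ell_0$ in $[0,\ell_K)$. For k ≤ K, the cells of level k are the maximal intervals of rows that contain no barrier and on which $\lfloor(y_i+\tau)/\ell_k\rfloor$ is constant.

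Say that a piece *cuts* a cell if it meets the cell without containing it. By the choice of coordinates, a cell S of level k satisfies

$$u(S)\le\ell_k\ \text{ if }|S|\ge2,\qquad\text{and the pieces cutting }S\text{ have value at most }\ell_k. \tag{6}$$

*Irregular pieces.* A piece of level k is *central* if its cost lies in $[\ell_{k-1}/\sigma,\ \sigma\ell_k)$. We declare three kinds of nonempty pieces irregular.

The first kind consists of the noncentral pieces. A piece is noncentral with probability $2\log_2(1/\sigma)/q=\sigma$, so their expected value is at most 2σX.

The second kind consists of the central pieces not contained in a cell of their own level. Let d(I) be the difference between the extreme coordinates of I. Given $\ell_0$, a central piece of level k is of this kind with probability at most

$$(d(I)+\ell_0)/\ell_k\le\sigma d(I)/c_I+\sigma.$$

Since the loads are 1, we have $\sum_Ix_Id(I)\le 8X$. So the second kind has expected value at most 10σX. We repeat the random choice until the first two kinds together have value at most 24σX. Each trial succeeds with probability at least 1/2.

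For the third kind, let $e_k(i)$ be the weight of the central pieces of level k that cut the cell of level k−1 containing i. By (6), $e_k(i)\le\sigma$. A central piece I of level k cuts at most two such cells, and each has $u(S)\le\ell_{k-1}\le\sigma c_I$. Therefore

$$\sum_iu_i\sum_ke_k(i)\le4\sigma X .$$

Put α = δ/8. The function $\sum_{h>k}e_h$ is constant on each cell of level k. A piece of level k is of the third kind if it lies in a cell of level k where this function is at least α. The rows of all such cells have total dual weight at most 4σX/α. Since the loads are 1, inequality (5) bounds the value of the third kind by 5σX/α.

Altogether, the irregular pieces have value at most 29σX/α ≤ αδX. Let D be the set of rows where their load is at least α. Dividing their weights by α gives a fractional cover of D by intervals. By total unimodularity, D can be covered by pieces of total cost at most δX.

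*Alignment.* Make all irregular pieces empty. Shrink every other piece of level k to the union of the cells of level k−1 that it contains.

A row i ∉ D loses less than α of its load in the first operation. If it loses load in the second, let k be the least level of a piece that loses i. That piece is not of the third kind, so the loss is at most

$$e_k(i)+\sum_{h>k}e_h(i)\le\sigma+\alpha .$$

Thus i retains a load of at least 1 − 3α. Multiply all weights by 1 + δ, which makes these loads at least 1. Remove the rows of D from all cells and pieces, and discard empty cells.

Now go down the tree, starting with ν(root) = 1. In a cell S of level k, apply Lemma 1 to its pieces of level k, with the children of S as points and with ν = ν(S). For each child U, let ν(U) be ν(S) minus the resulting load on U. If a cell of level 0 had ν > 0, the load on its rows would never have been reduced, and would be less than 1. This is impossible, so (a) holds.

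If both pieces of a part of column j had the same cell, of level k, there would be no barrier between $I_j$ and $I'_j$. Moreover, (6) would give $u(G_j)\le\ell_k\le Qc_j$, so j would be near. This proves (b).

The bound on the children in (c) holds by construction. The bound on u follows from (6), applied before D is removed, or from (3) if the cell was then a single row. ◊

We now work with the parts given by Lemma 2. By (3), u(D) ≤ δX. Hence

$$u(M')\ge(2-2\delta)X,\qquad \sum_px_p\big(2c_p-u(I_p)-u(I'_p)\big)\le4\delta X. \tag{7}$$

A part is *tight* if both its pieces have $u(I)\ge 3c_p/4$. By (7), the parts that are not tight have value at most 16δX.

Each cell S with ν(S) > 0 carries a network. Its nodes are the two ends of S and the boundaries between consecutive children. Every piece whose cell is S gives a left-to-right arc with the weight of that piece. Every child U gives an arc across U of weight ν(U). The arcs over each child have total weight ν(S), so the weights form a flow of that value.

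The *walk* of S starts at the left end and repeatedly draws an outgoing arc, with probability proportional to its weight. It uses an arc of weight w with probability w/ν(S). The root is *open*, and a child of an open cell is open if the walk uses its arc. The pieces drawn in open cells are the *tiles*.

Cells of level 0 are never open, so the tiles partition M′. A cell S is open with probability ν(S), and a nonempty piece is a tile with probability equal to its weight. Buying one part for each tile, and adding the cover of D, gives the *basic cover*. Counting each purchase separately, its expected cost is at most

$$(2+3\delta)X. \tag{8}$$

To improve on (8), we need the two cells of a part to be open together. We shall also modify the walks, so we allow a more general experiment. Treat the cells level by level from the root, and from left to right within a level. Call an experiment *regular* if the root is open, only open cells open children, and an open cell S opens each child U with probability ν(U)/ν(S), conditionally on everything that happened before S was treated.

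**Lemma 3.** Let γ = 1/200. There is an explicit set of *good* parts, of value at least X/250, with the following property. Each good part has two nonempty pieces, and in every regular experiment their cells are both open with probability at least γ.

**Proof.** Call a cell S *smooth* if 1/4 ≤ ν(S) ≤ 3/4 and ν drops by at most 1/10 at each step from the root to S. Put f(S) = ν(S) + 1/40 if S is smooth, and f(S) = ν(S) otherwise. Let f(I) be the value of f at the cell of I, with f(∅) = 0. Note that f ≤ 1. We call p good if

$$f(I_p)+f(I'_p)\ge1+\gamma .$$

Fix a row of M′. Let $0=\nu_0\le\nu_1\le\dots\le\nu_K=1$ be the values of ν at the cells containing it. Its pieces of level k have weight $m_k=\nu_k-\nu_{k-1}$, and

$$\sum_km_k\nu_k=\tfrac12+\tfrac12\sum_km_k^2 .$$

If some $m_k$ exceeds 1/10, this sum is at least 0.505. Otherwise, the intervals $(\nu_{k-1},\nu_k]$ of the smooth cells cover [0.25, 0.65], so the terms 1/40 contribute at least 0.01. In both cases, the sum of $x_If(I)$ over the pieces containing the row is at least 0.505. By (3) and (7),

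$$\sum_px_pc_p\big(f(I_p)+f(I'_p)\big)\ge0.505\,u(M')\ge1.01(1-\delta)X .$$

The left side is at most 1.005(1+δ)X plus the value of the good parts. So this value is at least X/250.

Let S and S′ be the cells of a good part. If neither is smooth, both are open with probability at least ν(S) + ν(S′) − 1 ≥ γ.

Otherwise, say that S′ is smooth. Then ν(S) ≥ 1/5. Let T be the lowest common ancestor of the two cells, and let U and U′ be its children containing S and S′. The probability that U and U′ are both open is at least

$$\nu(U)+\nu(U')-\nu(T)\ge\nu(U)-\tfrac1{10}\ge\nu(U)/2 .$$

Below T, the two lines of descent pass through distinct cells. By regularity, their conditional probabilities multiply. Hence S and S′ are both open with probability at least

$$\frac{\nu(U)}2\cdot\frac{\nu(S)}{\nu(U)}\cdot\frac{\nu(S')}{\nu(U')}\ge\frac1{40}. \qquad ◊$$

## 4. Rounding

We group the columns into classes whose members have similar costs and similar positions for both pieces. In a heavy class, a local exchange saves one column. When the classes are light, many columns can each replace tiles at both of their pieces, with little interference.

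The classes are defined on the original columns, before Lemma 2 is applied. Represent row i by the real interval $[u_1+\dots+u_{i-1},\ u_1+\dots+u_i)$. Let j have two nonempty pieces, and put $a=\lfloor\log_2c_j\rfloor$. If a piece of j starts at λ, its *anchor* is the least multiple of $2^{a-1}$ that is at least $\lambda+c_j/4$. The *class* of j is given by a and the two anchors. The *weight* of a class is the sum of $x_j$ over its columns. Parts inherit the class of their column.

An anchor lies in $[\lambda+c_j/4,\ \lambda+3c_j/4)$. By (3), every subinterval of the piece with dual weight at least $3c_j/4$ contains it. This has two consequences for the parts of Lemma 2.

(i) The first pieces of the tight parts of a class share a row, namely the first row of M′ at or after their anchor. The same holds for the second pieces. Since each $\ell_k$ is a power of two, these parts have the same level and the same two cells.

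(ii) The tight parts with two given cells of level k belong to at most $6Q^2$ classes. Indeed, by Lemma 2(c), the number of classes is at most $\sum_{a:\,2^a\ge\ell_{k-1}}(2\ell_k/2^a)^2$.

We now choose the constants. Put θ = 1/1000 and $\eta_0=1$. For t = 0,…,999, let $\delta_t=10^{-21}\eta_t^2$, let $\sigma_t$ and $Q_t$ correspond to $\delta_t$ in Lemma 2, and put

$$\mu_t=\delta_t/Q_t^3,\qquad \eta_{t+1}=\mu_t^2/(12Q_t^2).$$

Finally, fix $R=\max_tQ_t$ and $\varepsilon_0=\min_t\sigma_t$. None of these numbers depends on the instance.

The ranges $[\eta_{t+1},\eta_t)$ are disjoint. So, for some t, the columns whose class weight lies in this range contribute at most θX to X. Fix such a t, drop it from the notation, and write η′ for $\eta_{t+1}$. A class is *heavy* if its weight is at least η, and *light* if its weight is less than η′.

Assume for now that $z_s\ge(2-\sigma)X$, and apply Lemma 2. A part is *usable* if it is good, tight, and in a heavy or light class. The usable parts have value at least

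$$X/250-16\delta X-(1+\delta)\theta X\ \ge\ 2.5\,\theta X. \tag{9}$$

**Lemma 4.** If the usable parts of heavy classes have value at least θX, one can draw a cover of expected cost at most (2 − δ)X.

**Proof.** Let Γ be the nonempty set of usable parts of one heavy class, with exponent a. Its total weight $x_\Gamma$ is at most 1, by (i) and Lemma 2(a).

For B, C ∈ Γ, let [B,C] be the interval from the left end of $I'_B$ to the right end of $I'_C$. It contains the common row of the second pieces and lies in $I'_B\cup I'_C$. For A ∈ Γ, let $\hat c(A;B,C)$ be the least cost of a subset of {A,B,C} that covers both $I_A$ and [B,C]. Define

$$g(A;B,C)=2c_A+c_B+c_C-\hat c(A;B,C)-\hat c(A;C,B).$$

This quantity is symmetric in B and C. Writing $g^+=\max\{g,0\}$, we claim that

$$\sum_{A,B,C\in\Gamma}x_Ax_Bx_C\,g^+(A;B,C)\ \ge\ 2^ax_\Gamma^3/257^3. \tag{10}$$

Draw 257 members of Γ independently, in proportion to their weights, and sort them by the left end of the first piece. Any sequence of $n^2+1$ numbers has a weakly monotone subsequence of length n+1 [Erdős & Szekeres (1935)]. Apply this to the other three endpoints in turn. It leaves 17, then 5, then 3 draws, along which all four endpoints are monotone. There are two cases.

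- The two ends of the second piece move in opposite directions. Then the second pieces are nested. Let A have the outermost one. Both values of $\hat c$ are at most $c_A$, so $g\ge c_B+c_C$.
- They move in the same direction. Name the draws C, A, B, from left to right according to their second pieces. Then $[B,C]\subseteq I'_A$, so $\hat c(A;B,C)\le c_A$. Also, $I_B\cup I_C$ is an interval, and it contains $I_A$ by monotonicity. So $\hat c(A;C,B)\le c_B+c_C$, and $g\ge c_A$.

Thus some ordered triple of distinct draws always has $g\ge2^a$. There are fewer than $257^3$ such triples, all with the same distribution, and (10) follows.

We now modify the walks, for all heavy classes at once. Let S and S′ be the cells of the first and second pieces of Γ. The cell S is treated before S′. Suppose that both are open, that the walk of S drew $I_A$, and that the walk of S′ has just drawn $I'_B$, with A, B ∈ Γ. Draw C ∈ Γ with probability $x_C$, and nothing with probability $1-x_\Gamma$.

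If C is drawn and g(A;B,C) > 0, make an *exchange*. The walk of S′ continues from the right end of $I'_C$, and the purchases of A and B are replaced by a subset attaining $\hat c(A;B,C)$.

A walk passes each row once, so it draws at most one piece of Γ. Each drawn piece therefore takes part in at most one exchange, and the result is a cover.

Condition on everything that happened before an open cell S′ is treated. We check that its walk still draws each arc of weight w with probability w/ν(S′). Suppose this holds for the arcs leaving all nodes to the left of a node v. If $I'_B$ or $I'_C$ ends at v, then both start to the left of v, because they share a row. An exchange from B to C then has the same probability as one from C to B. This probability is $x_Bx_C/\nu(S')$ if the exchange is allowed, and zero otherwise. So the exchanges do not alter the probability of reaching v, and the induction continues.

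It follows that the experiment is regular, and that (8) bounds the expected cost before the replacements. An exchange saves $c_A+c_B-\hat c(A;B,C)$, which may be negative. The savings of the two opposite exchanges add up to g(A;B,C). By Lemma 3, the expected saving in Γ is therefore at least

$$\frac{\gamma}{\nu(S)\nu(S')}\sum_{A,B,C}x_Ax_Bx_C\,\frac{g^+(A;B,C)}2\ \ge\ \frac{\gamma\,2^ax_\Gamma^3}{2\cdot257^3}.$$

Summing over the heavy classes, we have $\sum2^a\le X/\eta$ and $\sum2^ax_\Gamma\ge\theta X/2$. By convexity,

$$\sum2^ax_\Gamma^3\ \ge\ \frac{(\sum2^ax_\Gamma)^3}{(\sum2^a)^2}\ \ge\ (\theta/2)^3\eta^2X .$$

The total expected saving is thus at least $10^{-20}\eta^2X=10\delta X$. Subtracting it from (8) proves the lemma. ◊

**Lemma 5.** If the usable parts of light classes have value at least 1.5θX, one can draw a cover of expected cost at most (2 − δ)X.

**Proof.** Draw independent, unmodified walks in all cells with ν(S) > 0, whether open or not. Call such a cell S *thin* if the pieces whose cell is S have total weight at most ν(S)/2, and *thick* otherwise. For a piece I with cell S, define an event $F_I$ as follows.

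- If S is thin, $F_I$ says that the walk of S draws no piece.
- If S is thick, $F_I$ says that it draws a piece with the same rows as I.

In both cases, if S is open and $F_I$ occurs, then I is a union of tiles. Let $\pi_I=\Pr(F_I)$. In a thin cell, $\pi_I\ge1/2$.

Call I *rare* if $\pi_I<\mu$. The pieces of a thick cell have at most $Q^2$ different row sets. So its rare pieces have weight at most $Q^2\mu\,\nu(S)$, which is at most a fraction $2Q^2\mu$ of the weight of all its pieces. Costs within a level differ by a factor less than Q. Hence the rare pieces have total value at most $2Q^3\mu\cdot2(1+\delta)X\le5\delta X$.

Let L be the set of usable parts of light classes with no rare piece. Its value is at least θX. By (ii),

$$\text{the parts of }L\text{ with two given cells have weight at most }6Q^2\cdot2\eta'=\mu^2. \tag{11}$$

Put κ = γθ/16. A part p ∈ L is *available* if its two cells are open and both $F_{I_p}$ and $F_{I'_p}$ occur. Given the walks, select each available part independently with probability

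$$\kappa\,x_p/(\pi_{I_p}\pi_{I'_p}),$$

which is at most 1 by (11). Whether a cell is open depends only on walks of higher levels. So, by Lemma 3, p is selected with probability at least $\gamma\kappa x_p$.

Let W be the union of the pieces of the selected parts. It is a union of tiles, whose total cost is at least u(W) by (3). In the basic cover, replace the purchases for these tiles by the selected parts.

Let $n_i$ be the number of selected parts covering row i. For every integer n ≥ 1 we have $1\ge n-n(n-1)/2$. Since the selected parts are tight, the saving is at least

$$u(W)-\sum_{p\text{ selected}}c_p\ \ge\ \frac12\sum_{p\text{ selected}}c_p-\frac12\sum_iu_i\,n_i(n_i-1). \tag{12}$$

The first term on the right has expectation at least γκθX/2.

To bound the second, fix a row i and a part p ∈ L with a piece I containing i. Let $\bar I$ be its other piece. Let s be another part of L, with pieces J ∋ i and $\bar J$. Both parts are selected with probability at most $\kappa^2x_px_s\rho_s$, where

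$$\rho_s=\frac{\Pr(F_I\cap F_{\bar I}\cap F_J\cap F_{\bar J})}{\pi_I\,\pi_{\bar I}\,\pi_J\,\pi_{\bar J}} .$$

We divide the sum $\sum_sx_s\rho_s$ into three groups.

1. The levels of p and s differ. The four cells are distinct, so $\rho_s=1$. Since row i has load 1, this group contributes at most 1.
2. The levels agree, and $\bar I$ and $\bar J$ have different cells. Then I and J have the same cell S, which by Lemma 2(b) differs from the other two. So $\rho_s=\Pr(F_I\cap F_J)/(\pi_I\pi_J)$. If S is thin, $\rho_s\le2$. If S is thick, $\rho_s=0$ unless J has the same rows as I. Such pieces J have total weight at most $\pi_I\nu(S)$ and give $\rho_s=1/\pi_I$. In either case, this group contributes at most 2.
3. The parts p and s have the same two cells. Then $\rho_s\le1/(\pi_J\pi_{\bar J})\le\mu^{-2}$. By (11), this group contributes at most 1.

Summing over p gives $E[n_i(n_i-1)]\le4\kappa^2$. Since u(M) ≤ 2X, the expected saving in (12) is at least

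$$\gamma\kappa\theta X/2-4\kappa^2X=\gamma^2\theta^2X/64\ \ge\ 10\delta X .$$

Subtracting it from (8) proves the lemma. ◊

We now return to arbitrary two-duty instances, with R and $\varepsilon_0$ as fixed above.

**Theorem 2.** Given a fractional cover x of a two-duty SCP, one can draw, in expected polynomial time, a cover of expected cost at most

$$(2-\varepsilon_0)\Big(\sum_{j\in N}c_jx_j+\sum_{j\in N_0}c_jx_j\Big). \tag{13}$$

**Proof.** Replace each near column j by two one-piece columns, each with cost $c_j$ and weight $x_j$. The split problem, the vector u and the barriers are unchanged. No near column remains, and X is now the sum in parentheses in (13).

Choose t as above. If $z_s<(2-\sigma)X$, the solution of the split problem is sufficient. Otherwise, (9) shows that Lemma 4 or Lemma 5 applies, and $\delta\ge\sigma\ge\varepsilon_0$. The number of levels is polynomial in the encoding length of the costs, and Lemma 1 creates polynomially many parts. Hence the expected running time is polynomial. ◊

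**Theorem 3.** There is an absolute constant ε > 0 with the following property. For a two-duty SCP, let $z_\ell$ be the least cost of a fractional cover satisfying the single inequality (4). Then $z_\ell$ is a lower bound on the optimum, and a cover of cost at most $(2-\varepsilon)z_\ell$ can be found in expected polynomial time.

**Proof.** The first assertion follows from Theorem 1. Put $\varepsilon=\varepsilon_0/(12R+28)$, and let x attain $z_\ell$. If $z_u\le(2-\varepsilon)z_\ell$, the bridged problem supplies the cover. Otherwise, (4) gives

$$\sum_{j\in N_0}c_jx_j\le(3R+7)(2z_\ell-z_u)\le\varepsilon_0z_\ell/4 .$$

Then (13) is at most $(2-\varepsilon_0/2)z_\ell\le(2-2\varepsilon)z_\ell$. By Markov's inequality, one application of Theorem 2 gives a cover of cost at most $(2-\varepsilon)z_\ell$ with probability at least ε/2. We repeat it until this happens. ◊

The complete algorithm is as follows.

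```
procedure TWODUTY ( input: two-duty SCP ; output: cover )
    * cut *
    solve the split problem and its dual ; determine N_0
    solve the bridged problem, obtaining z_u and a cover
    x ← cheapest fractional cover satisfying (4) ; z_l ← cost of x
    * rounding *
    while the current cover costs more than (2 - ε) z_l do
        draw a new cover from x by Theorem 2
    enddo
end TWODUTY
```

In two cases the cut is unnecessary.

**Corollary.** For each of the following problems, a solution of cost at most 2 − ε times the value of the ordinary linear relaxation can be found in expected polynomial time:

(a) the SCP whose rows divide into an initial and a final segment, with every column covering at most one interval in each;

(b) the two-duty GSCP with $b_i=b\ge2$ for all i and $h_j\ge b$ for all j, the running time being polynomial also in b.

**Proof.** In (a), take these intervals as the pieces. There is a barrier between the segments, so $N_0$ is empty. Apply Theorem 2 repeatedly, as in the last proof.

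In (b), let x solve the linear relaxation, and place b copies of M one after another. For each column j and each copy s, create a column of cost $c_j$ with the piece $I_j$ in copy s and the piece $I'_j$ in copy s+1 (mod b). The weights $x_j/b$ form a fractional cover with the same cost as x. Barriers separate the copies, so again no column is near.

Round as before, and use column j as many times as it was chosen. This number is at most b. A new column covers at most one copy of any row, so every original row is covered at least b times. ◊

## 5. Example

We show that the factor in Theorem 3 cannot be less than 3/2. Let n be even and k ≥ 3. There is a column (a,t) of cost 1 for each 1 ≤ a ≤ n and 1 ≤ t ≤ k. For each 1 ≤ a < n and 1 ≤ s ≤ k there are two rows:

- a morning row (a,s), covered by the columns (a,t) with t > s and (a+1,t) with t < s;
- an afternoon row (a,s), covered by the columns (a,t) with t < s and (a+1,t) with t > s.

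List the morning rows by increasing a, and by increasing s for equal a. Then list the afternoon rows by increasing a, and by decreasing s for equal a. Each column covers at most one interval in each list. So no column is near, $z_u=z_s$, and every fractional cover satisfies (4). Each row lies in k−1 columns, which gives

$$z_\ell\le nk/(k-1).$$

Only the columns with first index a or a+1 cover rows with first index a. Each of them covers k−1 of these 2k rows, so at least three are needed. Summing over odd a shows that every cover costs at least 3n/2. The resulting lower bound on the gap tends to 3/2 as k grows.

The cost 3n/2 is attained by choosing (a,1) and (a,k) for odd a, and (a,2) for even a. This solution shows the two exchanges of Lemma 4. The two extreme columns of a group allow a long step, and one intermediate column is then enough for the next, short step. Three columns are bought where the split problem pays for four.

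## 6. Remarks

For the two-duty SCP, the ordinary linear relaxation has integrality gap exactly 2. After the addition of (4), the gap lies between 3/2 and 2 − ε. Its exact value remains open.

The constant ε is extremely small. The choice of t iterates an exponential function a thousand times, so our bound on 1/ε is of tower type. The result shows that the factor 2 can be beaten, and we make no claim about the practical performance of the rounding. Inequality (4), however, is valid for every R ≥ 0 and needs only interval covering computations, so it can be tried with small values of R.

We have not obtained a factor below 2 for the two-duty GSCP with arbitrary right-hand sides and upper bounds. The natural reduction to unit demands, with one layer for each set $\{i:b_i\ge k\}$, fails. For b = (1,2,1), the pieces {1,2} and {2,3} meet the demands, but they cannot be divided into covers of the two layers. An extension along our lines would need a version of Lemma 4 for several interacting walks, and a corresponding version of (4).
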